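\documentclass[aps,pre,onecolumn,showkeys,amssymb,amsmath,nofootinbib]{revtex4-2}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newcommand{\la}{\lambda}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short proof of the traceless two-cut solution of a planar matrix model with a pole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the planar saddle point equation for the potential $x^2/2+2A/(x-a)^m$ with $A\neq0$, among bounded probability densities of zero mean whose support is compact and avoids the pole. Akemann, Villamaina and Vivo solved it with a two-cut Ansatz, and for $m=2$ ruled out one cut by computer algebra and numerical evidence. We give a short proof that needs no Ansatz and no computer. The vanishing of the total force shows that $m$ is even and that there is mass on both sides of the pole. The positivity of one Taylor coefficient then shows that there are exactly two cuts and that $A>0$, and the same step gives the density. We also prove that for even $m$ and $A>0$ the solution exists and is unique, that the four endpoint equations have exactly one solution with two endpoints on each side of the pole, and that the density tends weakly to the semicircle as $A\to0$ or $a\to\infty$.
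\end{abstract}

\keywords{random matrix theory, singular potential, two-cut density, Coulomb fluid, loop equation}

\maketitle

\section{Introduction}

The eigenvalues of a large invariant random matrix behave like a fluid of charges on a line, with logarithmic repulsion. Their density solves a singular integral equation \cite{BIPZ}, and the hard part is usually to find its support. Potentials with poles appear in this way in the study of Painlev\'e equations \cite{BMM} and of time delays in chaotic cavities \cite{TM}. Akemann, Villamaina and Vivo (AVV) \cite{AVV} were led by the spin glass susceptibility of the Sherrington-Kirkpatrick model to the potential
\begin{equation}
V(x)=\frac{x^2}{2}+\frac{2A}{(x-a)^m}\ ,\qquad a\geq0,\quad A\in\R\ ,
\label{V}
\end{equation}
together with the condition that the density has zero mean. Their main result is an explicit density on two intervals separated by the pole, four equations for its endpoints, and the absence of a solution with one cut or with $A<0$.

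Their derivation treats these claims separately. The density comes from a two-cut Ansatz and a series of contour deformations. The sign of $A$ is read off from the explicit equations for $m=2$. To exclude one cut, again for $m=2$, they solve the model a second time with a one-cut Ansatz, rule out the collapse of a cut with Mathematica, and compare two numerically computed curves in the $(A,a)$ plane (Section III D and Appendix B of \cite{AVV}). We know of no other proof.

Can the number of cuts be found before the model is solved? Two observations do this for all $m$ at once.
\begin{enumerate}
\item The forces between the charges cancel in pairs. Hence at zero mean the pole exerts no net force, which is impossible if all the charge lies on one side of it.
\item With two or more cuts, the rational factor in the density equals its principal part at the pole. Its residue is a nonzero multiple of an even moment of a real random variable, so it cannot vanish. The decay at infinity then allows only two cuts, and the sign of the residue gives $A>0$.
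\end{enumerate}
The principal part is the AVV formula. Thus Sections \ref{sec:loop} and \ref{sec:two} replace the Ansatz, the contour integrals and the whole one-cut analysis. They also exclude three or more cuts, and show that for odd $m$ there is no traceless solution at all.

The tools are not new. The quadratic equation for the resolvent is the standard planar loop equation. We derive it from scratch, in the form used for equilibrium and critical measures in \cite{DKM,MR,MOR}. The first observation is the usual identity for translation invariance, and makes exact a heuristic remark of AVV on the imbalance caused by an attractive pole. The positivity in the second is a variant of Hunter's theorem on complete homogeneous symmetric polynomials \cite{Hunter}, and we borrow its known proof by moments \cite{CGH,BCG}. The usual way to bound the number of cuts is convexity of the potential \cite[Chap.~IV]{ST}, which fails here when $A<0$. For uniqueness we prove a stationary version of the comparison principle for the Dyson gas \cite{BDLL}. For existence we use the classical device of Stieltjes and Fekete, minimizing the energy of finitely many charges \cite[Chap.~III]{ST}. No result of these works is used without proof.

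Section \ref{sec:setting} sets up the problem and states the theorem. Section \ref{sec:planar} proves the result of AVV, writes out the case $m=2$, and takes the semicircle limit. Section \ref{sec:exist} adds existence and uniqueness, which are taken for granted in \cite{AVV}. We conclude in Section \ref{sec:concl}.

\section{Coulomb fluid setting and main result}\label{sec:setting}

\subsection{General setting}

Fix an integer $m\geq1$, $a\geq0$ and $A\neq0$, and put $g=2mA$, so that
\begin{equation}
V'(x)=x-\frac{g}{(x-a)^{m+1}}\ .
\end{equation}
A \emph{solution} is a bounded probability density $\rho$ with compact support $\sigma\not\ni a$ such that
\begin{equation}
\mathrm{Pr}\int\frac{\rho(y)\,dy}{x-y}=\frac12V'(x)\qquad\text{for almost every }x\in\sigma\ ,
\label{sie}
\end{equation}
where $\mathrm{Pr}$ is the principal value. It is \emph{traceless} if $\int x\rho(x)\,dx=0$.

This is the problem of Section II D of \cite{AVV}, where the densities are likewise bounded and $a\notin\sigma$ is assumed. We assume nothing about the shape of $\sigma$. As in \cite{AVV}, the trace condition selects among the solutions of \eqref{sie}, and no linear term is added to $V$. In the spin glass application $m=2$, and $A$ is the multiplier conjugate to the susceptibility $\int(x-a)^{-2}\rho(x)\,dx$. Here $A$ is a given parameter, and all statements concern the planar equation \eqref{sie}.

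\subsection{Main result}

For real numbers
\begin{equation}
x_1<x_2<a<x_3<x_4
\label{order}
\end{equation}
let $F(p)=\prod_i(p-x_i)$. Let $S(p)$ be the square root of $F(p)$ that is analytic off $[x_1,x_2]\cup[x_3,x_4]$ and behaves as $p^2$ at infinity. The power $1/2$ always denotes the positive root, so $S=-F^{1/2}$ on $(x_2,x_3)$. Define
\begin{equation}
P(p)=g\sum_{k=0}^m\frac{\big(F^{-1/2}\big)^{(k)}(a)}{k!}\,(p-a)^k\equiv\sum_{j=0}^m\alpha_jp^j\ ,
\label{P}
\end{equation}
the Taylor polynomial of order $m$ of $gF^{-1/2}$ at the pole.

\medskip
\noindent\textbf{Theorem.} {\itshape Let $m\geq1$, $a\geq0$ and $A\neq0$.
\begin{enumerate}
\item[(a)] If $\rho$ is a traceless solution, then $m$ is even, $A>0$, and $\sigma=[x_1,x_2]\cup[x_3,x_4]$ with endpoints ordered as in \eqref{order}. In particular, no traceless solution has a single cut.
\item[(b)] In that case $P>0$ on $\R$, the density is
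\begin{equation}
\rho(\la)=\frac{P(\la)}{2\pi|\la-a|^{m+1}}\,|F(\la)|^{1/2}\ ,\qquad\la\in\sigma\ ,
\label{rho}
\end{equation}
and the endpoints satisfy the four equations, at orders $p$, $1$, $p^{-1}$ and $p^{-2}$, contained in
\begin{equation}
V'(p)-\frac{P(p)S(p)}{(p-a)^{m+1}}=\frac2p+O(p^{-3})\ ,\qquad p\to\infty\ .
\label{ends}
\end{equation}
\item[(c)] For even $m$ and $A>0$ there is exactly one traceless solution, and exactly one quadruple \eqref{order} satisfies \eqref{ends}.
\item[(d)] For fixed even $m$, this solution converges weakly to the semicircle $(4-\la^2)^{1/2}/(2\pi)$ as $A\downarrow0$ at fixed $a$, and as $a\to\infty$ at fixed $A>0$.
\end{enumerate}}

In the notation of \cite{AVV}, $P(p)/(p-a)^{m+1}$ is $M_m(p)$, as Leibniz's rule applied to their Eq.~(III.21) shows. Thus \eqref{rho} is their (II.34) and (II.35), and \eqref{ends} is their (III.32)--(III.35).

\section{The planar solution without an Ansatz}\label{sec:planar}

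\subsection{The quadratic equation for the resolvent}\label{sec:loop}

Let $\rho$ be a solution and $d\mu=\rho\,dx$. Multiply \eqref{sie} by $2f(x)\rho(x)$, integrate, and symmetrize in $x$ and $y$. This is allowed because the truncated Hilbert transforms of $\rho\in L^2$ converge in $L^2$. We get
\begin{equation}
\int V'f\,d\mu=\iint\frac{f(x)-f(y)}{x-y}\,d\mu(x)\,d\mu(y)\qquad\text{for all }f\in C^1(\R)\ ,
\label{weak}
\end{equation}
where the quotient is $f'(x)$ on the diagonal. Following \cite{MR}, we call a probability measure with compact support $\sigma\not\ni a$ \emph{critical} if it satisfies \eqref{weak}.

Let $\mu$ be any critical measure, and set
\begin{equation}
W(p)=\int\frac{d\mu(x)}{p-x}\ ,\qquad Y=V'-2W\ .
\end{equation}
For $f(x)=1/(p-x)$ with $p\notin\R$, the quotient in \eqref{weak} is $f(x)f(y)$. Hence
\begin{equation}
W(p)^2=\int\frac{V'(x)}{p-x}\,d\mu(x)\ ,\qquad\text{that is,}\qquad
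Y(p)^2=V'(p)^2-4\int\frac{V'(p)-V'(x)}{p-x}\,d\mu(x)\equiv R(p)\ .
\label{loop}
\end{equation}
The last integrand is a polynomial in $1/(p-a)$ and $1/(x-a)$. So $R$ is a real rational function whose only finite pole is $a$.

As $p$ approaches $\R\setminus\{a\}$, the quantity $(\mathrm{Im}\,Y)^2=(|R|-\mathrm{Re}\,R)/2$ tends locally uniformly to $\max(-R,0)$. By Stieltjes inversion, $\mu$ has the H\"older continuous density
\begin{equation}
\rho=\frac1{2\pi}\max(-R,0)^{1/2}\ .
\label{rhoR}
\end{equation}
Likewise $\mathrm{Re}\,Y$ tends to $0$ on $\sigma$, where $R\leq0$. By the Plemelj formula this is \eqref{sie}. Thus every critical measure is a solution, and satisfies \eqref{sie} at \emph{every} point of $\sigma$.

By \eqref{rhoR}, $\sigma$ is a union of finitely many disjoint intervals, say $s$ of them, with endpoints $x_1<\dots<x_{2s}$. As before, put $F(p)=\prod_{i=1}^{2s}(p-x_i)$, and let $S\sim p^s$ be its square root off $\sigma$. The function $R$ changes sign exactly at the $x_i$, and off the real line it is the square of $Y$. So it has odd order at the $x_i$ and even order at every other point. Therefore $R=M^2F$ with $M$ rational, and for the right choice of sign of $M$,
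\begin{equation}
V'-2W=MS\ ,\qquad\rho=\frac1{2\pi}|M|\,|F|^{1/2}\ \text{ on }\sigma\ .
\label{MS}
\end{equation}
The only finite pole of $M$ is $a$.

\subsection{Two cuts for a pole of order $m$: proof of (a) and (b)}\label{sec:two}

\emph{The total force.} Taking $f=1$ in \eqref{weak} gives
\begin{equation}
\int x\,d\mu=g\int\frac{d\mu}{(x-a)^{m+1}}\ .
\label{sum}
\end{equation}
Let $\mu$ be traceless. Then $(x-a)^{m+1}$ must take both signs on $\sigma$. So $m$ is even and there are cuts on both sides of $a$. In particular $s\geq2$.

\medskip
\emph{The principal part.} By \eqref{MS},
\begin{equation}
M(p)=\frac{V'(p)-2W(p)}{S(p)}\sim p^{1-s}\ ,\qquad p\to\infty\ .
\label{Minf}
\end{equation}
Since $s\geq2$, $M$ vanishes at infinity, and so it equals its principal part at $a$. Both $p-2W(p)$ and $1/S(p)$ are analytic at $a$. Hence\footnote{This formula uses only $s\geq2$. It holds for every multi-cut solution, traceless or not, and for odd $m$ too.}
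\begin{equation}
M(p)=-\frac{g}{S(a)}\sum_{k=0}^m h_k\,(p-a)^{k-m-1}\ ,\qquad\text{where}\quad
\sum_{k\geq0}h_ku^k=\frac{S(a)}{S(a+u)}=\prod_{i=1}^{2s}\Big(1-\frac{u}{x_i-a}\Big)^{-1/2}.
\label{Mpp}
\end{equation}

\emph{Positivity.} A standard normal variable $G$ satisfies $\E\,e^{tG^2/2}=(1-t)^{-1/2}$ for $t<1$. So for small $u$ the product in \eqref{Mpp} is $\E\,e^{uZ}$, and
\begin{equation}
h_k=\frac{\E Z^k}{k!}\ ,\qquad Z=\sum_{i=1}^{2s}\frac{G_i^2}{2(x_i-a)}\ ,
\label{Z}
\end{equation}
with independent standard normal $G_i$. As $m$ is even, $h_m>0$. Thus \eqref{Mpp} gives $M(p)\sim-gh_m/(S(a)\,p)$ at infinity, and comparison with \eqref{Minf} yields
\begin{equation}
s=2\ ,\qquad g\,h_m=-S(a)\ .
\end{equation}
The pole lies between the two cuts, where $S=-F^{1/2}<0$. Hence $g>0$, which proves (a).

Eq.~\eqref{Mpp} now reads $M(p)=P(p)/(p-a)^{m+1}$. Moreover, by \eqref{Z},
\begin{equation}
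P(\la)=g\,F(a)^{-1/2}\;\E\,T\big((\la-a)Z\big)\ ,\qquad T(y)=\sum_{k=0}^m\frac{y^k}{k!}\ .
\label{Ppos}
\end{equation}
The polynomial $T$ has even degree and attains its minimum at some real $y$. There $T'(y)=0$, so $y\neq0$ and $T(y)=T'(y)+y^m/m!>0$. Thus $P>0$ on $\R$. This holds for every quadruple \eqref{order}, as long as $m$ is even and $A>0$.

The second formula in \eqref{MS} is now \eqref{rho}. The first is \eqref{ends}, because unit mass and zero mean say that $W(p)=1/p+O(p^{-3})$. This proves (b).

\subsection{Explicit formulas for $m=2$}

With $F$, $F'$ and $F''$ evaluated at $a$, Eq.~\eqref{P} becomes
\begin{equation}
\alpha_2p^2+\alpha_1p+\alpha_0=\frac{A}{F^{5/2}}\Big[4F^2-2FF'\,(p-a)+\Big(\frac32F'^2-FF''\Big)(p-a)^2\Big]\ .
\label{P2}
\end{equation}
Condition \eqref{ends} says that $P(p)=(p-a)^3(p-2/p)/S(p)+O(p^{-2})$. In terms of the elementary symmetric functions $e_j$ of the endpoints,
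\begin{equation}
P(p)=\Big(p^2-3ap+3a^2-2+\frac{6a-a^3}{p}\Big)
\Big(1+\frac{e_1}{2p}+\frac{3e_1^2-4e_2}{8p^2}+\frac{5e_1^3-12e_1e_2+8e_3}{16p^3}\Big)+O(p^{-2})\ .
\end{equation}
The four endpoint equations are therefore
\begin{gather}
\alpha_2=1\ ,\qquad\alpha_1=\frac12e_1-3a\ ,\qquad\alpha_0=3a^2-2-\frac32ae_1+\frac38e_1^2-\frac12e_2\ ,\\
0=a^3-6a+e_1-\frac32a^2e_1+\frac98ae_1^2-\frac32ae_2-\frac5{16}e_1^3+\frac34e_1e_2-\frac12e_3\ ,
\label{fourth}
\end{gather}
with the $\alpha_j$ taken from \eqref{P2}. These are Eqs.~(III.49)--(III.52) of \cite{AVV}.\footnote{In the arXiv version of (III.52), the coefficient of $ae_1^2$ is misprinted as $3/4$. The unsimplified equation just before (III.49) gives $9/8$. As a check, the degenerate endpoints $(-2,a,a,2)$ of the semicircle have $e_1=2a$, $e_2=a^2-4$, $e_3=-8a$, and satisfy \eqref{fourth}.}

\subsection{The semicircle limit: proof of (d)}

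Let $\mu$ be a traceless solution and put $\eta=g\int(x-a)^{-m}d\mu>0$. We first show that $\eta\to0$. Taking $f=x-a$ in \eqref{weak} gives $\int x^2d\mu=1+\eta$. Next take $f$ nondecreasing and equal to $\sgn(x-a)$ on $\sigma$. The right side of \eqref{weak} is then nonnegative, so
\begin{equation}
g\int\frac{d\mu}{|x-a|^{m+1}}\leq\int x\,\sgn(x-a)\,d\mu=2\int_{x>a}x\,d\mu\leq\frac{1+\eta}{\max(1,a/2)}\ .
\end{equation}
The last step uses $\int|x|\,d\mu\leq(1+\eta)^{1/2}$ if $a\leq2$, and $x\leq x^2/a$ on $x>a$ otherwise. H\"older's inequality now gives
\begin{equation}
\frac{\eta^{m+1}}{(1+\eta)^m}\leq\frac{g}{\max(1,a/2)^m}\ .
\end{equation}
The left side increases with $\eta$, so $\eta\to0$ in both limits.

By \eqref{loop}, and since the right side of \eqref{sum} vanishes,
\begin{equation}
\big|W(p)^2-pW(p)+1\big|=\bigg|\int\Big(\frac1{p-x}-\frac1{p-a}\Big)\frac{g\,d\mu}{(x-a)^{m+1}}\bigg|\leq\frac{\eta}{(\mathrm{Im}\,p)^2}\ .
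\end{equation}
The second moments stay bounded, so the measures are tight. The resolvent of every weak limit satisfies $W^2-pW+1=0$, which identifies the semicircle. This proves (d).

\section{Existence and uniqueness}\label{sec:exist}

We now prove (c). In this Section $m$ is even and $A>0$. Then $V\geq x^2/2$, $V\to+\infty$ at $a$, and $V'$ is strictly increasing on each side of $a$.

\subsection{Ordering by the filling fraction}\label{sec:comp}

For a critical measure $\mu$, traceless or not, let $\nu=\mu((-\infty,a))$ be its filling fraction. Let $X(t)=\min\{x:\mu((-\infty,x])\geq t\}$, $0<t<1$, be its quantile function. It is left continuous and strictly increasing, and $X(t)>a$ exactly when $t>\nu$. If $x$ is a one-sided limit of $X$ at $r\in[0,1]$, then $x\in\sigma$, and \eqref{sie} reads
\begin{equation}
\frac12V'(x)=\lim_{\epsilon\downarrow0}\int_{|t-r|>\epsilon}\frac{dt}{x-X(t)}\ .
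\label{quant}
\end{equation}
Indeed, if $\rho(x)=0$, the integral converges absolutely by H\"older continuity. If $\rho(x)>0$, then $X'(r)=1/\rho(x)$, so the omitted interval is asymptotically symmetric about $x$.

We claim that any two critical measures $\mu$ and $\tilde\mu$ satisfy
\begin{equation}
\nu\geq\tilde\nu\quad\Longrightarrow\quad X\leq\tilde X\ .
\label{comp}
\end{equation}
Suppose instead that $\nu\geq\tilde\nu$ and $\delta=\sup(X-\tilde X)>0$. Then $\delta=x-\tilde x$, where $x$ and $\tilde x$ are the limits of $X$ and $\tilde X$ at some $r\in[0,1]$ from a common side. Since $X(t)>a$ implies $\tilde X(t)>a$, the points $\tilde x<x$ lie on the same side of $a$. Hence $V'(x)>V'(\tilde x)$. On the other hand, for $t\neq r$ we have $x-X(t)\geq\tilde x-\tilde X(t)$, and both sides have the sign of $r-t$. Taking reciprocals and using \eqref{quant} gives $V'(x)\leq V'(\tilde x)$, a contradiction.

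Uniqueness follows. Two traceless solutions can be labelled so that $\nu\geq\tilde\nu$. Then $X\leq\tilde X$ and $\int_0^1X\,dt=\int_0^1\tilde X\,dt=0$, so the solutions coincide.

\subsection{Construction from finitely many charges}

For $0\leq k\leq N$, minimize
\begin{equation}
H=\sum_{i=1}^NV(\la_i)-\frac2N\sum_{i<j}\ln|\la_i-\la_j|
\end{equation}
over configurations with $k$ points to the left of $a$ and $N-k$ to the right. A minimizer exists, because $H\to+\infty$ when a point approaches $a$, infinity or another point. Choose one, and let $\mu_{N,k}=N^{-1}\sum_i\delta_{\la_i}$.

All these measures live on one compact set $K\not\ni a$. To see this, let $J$ be whichever of $[a-2,a-1]$ and $[a+1,a+2]$ lies on the side of $\la_i$. Moving $\la_i$ to a point $y\in J$ cannot lower $H$. Average this inequality over $y$, and use $-\int_J\ln|y-\la_j|\,dy\leq2$. With $L=\max_j|\la_j|$ we obtain
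\begin{equation}
V(\la_i)\leq\max_{1\leq|y-a|\leq2}V(y)+4+2\ln(1+2L)\qquad\text{for all }i\ .
\end{equation}
Since $V\geq x^2/2$, this bounds first $L$ and then every $V(\la_i)$, uniformly in $N$ and $k$. So $K$ can be taken to be a sublevel set of $V$.

Multiplying $\partial H/\partial\la_i=0$ by $f(\la_i)/N$ and summing over $i$ gives
\begin{equation}
\int V'f\,d\mu_{N,k}=\iint\frac{f(x)-f(y)}{x-y}\,d\mu_{N,k}(x)\,d\mu_{N,k}(y)-\frac1N\int f'\,d\mu_{N,k}\ .
\label{disc}
\end{equation}
In particular $\mu_{N,k}$ obeys \eqref{sum} exactly, so its mean is positive for $k=0$ and negative for $k=N$. Choose $k=k(N)<N$ with
\begin{equation}
\int x\,d\mu_{N,k}\geq0\geq\int x\,d\mu_{N,k+1}\ .
\label{sign}
\end{equation}
Along a subsequence $N\to\infty$, both measures converge weakly on $K$. By \eqref{disc} the two limits are critical. They have the same filling fraction $\lim k/N$, so they are equal by \eqref{comp}. By \eqref{sign} their mean is zero, and by Section \ref{sec:loop} we have found a traceless solution.

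\subsection{From the endpoints back to the density}

By (b), the endpoints of this solution satisfy \eqref{ends}. Conversely, let a quadruple \eqref{order} satisfy \eqref{ends}. Define $\rho$ by \eqref{rho} on $\sigma=[x_1,x_2]\cup[x_3,x_4]$. By \eqref{Ppos} it is positive inside both intervals.

Let $2U(p)$ be the left side of \eqref{ends}. Near $a$, Eq.~\eqref{P} gives $PS=-g+O((p-a)^{m+1})$, so the poles cancel and $U$ is analytic off $\sigma$. It is also bounded, and vanishes at infinity. On $\sigma$ we have $S(x\pm\ii0)=\pm\ii\sgn(x-a)|F(x)|^{1/2}$, and therefore
\begin{equation}
U(x\pm\ii0)=\frac12V'(x)\mp\ii\pi\rho(x)\ .
\label{bv}
\end{equation}
Cauchy's formula gives $U(p)=\int\rho(x)\,dx/(p-x)$. The real part of \eqref{bv} is then \eqref{sie}, and \eqref{ends} says that $\rho$ has unit mass and zero mean. So $\rho$ is the unique traceless solution, and the $x_i$ are its endpoints. This completes the proof of (c).

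\section{Conclusions}\label{sec:concl}

Beyond the standard loop equation, the result of Akemann, Villamaina and Vivo rests on the identity \eqref{sum} and the inequality $\E Z^m>0$. For $A\neq0$ and a support that avoids the pole, the first rules out traceless solutions with one cut or with odd $m$. The second rules out three or more cuts, and $A<0$. The density is the principal part \eqref{Mpp} that links the two steps. For even $m$, the traceless two-cut solution exists and is unique at every $A>0$ and $a\geq0$, so there is no transition to a one-cut phase in this region. We have not addressed the convergence of finite-$N$ ensembles to this density, or the large deviation function of the susceptibility, which are separate from the planar statement proved here.

\end{document}
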